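# Understanding Gradient Masking by Square Loss in Overparametrized Neural Network Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained with square loss have been reported to resist projected gradient descent (PGD) far better than those trained with cross-entropy, yet most of the advantage disappears under stronger attacks. We ask where the input gradient of such a classifier points. For ReLU networks in the neural tangent kernel (NTK) regime and separable classes on $\mathbb S^{d-1}$, we determine the limiting law of this gradient for every regularization parameter $\mu=o(n)$. There is a threshold at $\mu\asymp n^{1/(d+1)}$. Below it, the gradient direction is asymptotically uniform, although the labels contain no noise. PGD with an arbitrarily small fixed jitter then converges to a random walk. With the customary step size, its success rate vanishes as the number of steps $T$ grows. On an explicit distribution where both losses have robust accuracy $0$, PGD reports $0$ for cross-entropy and $1-O(T^{-1/2})$ for square loss.

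## 1 Introduction

The robustness of a classifier is usually measured by attacking it, most often with PGD [2]. This measurement depends on the input gradient. When the gradient fails to lead to adversarial examples that exist, the model is said to mask its gradients [3].

Hu, Wang, Wang and Li [1] studied square loss as a replacement for cross-entropy. They bounded the margin away from zero for separable classes in the NTK regime, and observed large gains under PGD. For a Wide ResNet on CIFAR-10 at radius $4/255$, square loss retains 23.16% accuracy and cross-entropy retains none. Under AutoAttack [4], the same square-loss model retains less than 0.1%. They tried several attack objectives, and none closed this gap.

This suggests a question that we have not seen asked: *where does the input gradient of a square-loss classifier point?* Two effects compete.

**A smooth signal** Square loss flattens the classifier on each class. Flatness alone does not obstruct PGD, which normalizes the gradient. Moreover, regularization leaves a small smooth residual that depends on the geometry of both classes.

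**Sampling noise** Square loss penalizes overconfidence, so points deep inside a class still pull on the classifier. Each leaves a small cusp, and the cusps sit at random positions.

We determine which effect wins. Our contributions are:

- *Limiting law of the gradient*: The rescaled gradient is a deterministic drift plus an isotropic noise. The noise dominates when $\mu=o(n^{1/(d+1)})$, and the drift dominates above this scale. The first range includes the choice $\mu=o(1)$ made for separable classes in [1].
- *PGD as a random walk*: Below the threshold, PGD with many small steps reports nearly perfect robustness, whatever the true robustness is.
- *Separation from cross-entropy*: With the same data, kernel and regularization, PGD can be asymptotically exact for cross-entropy and almost always wrong for square loss.
- *Multiclass classification*: With simplex coding, the input Jacobian has rank one in the limit, so changing the target class does not help the attacker.

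The closest work on masking is empirical. Mosbach et al. [5] found that logit squeezing and pairing distort the loss surface and mislead PGD. Yadav et al. [6] found masking in Laplacian random feature classifiers. On the theoretical side, Balduzzi et al. [7] showed that depth decorrelates gradients at initialization. One gradient step is known to succeed against random [8] and lazily trained [9] networks in high dimension, while Hou et al. [10] studied the true adversarial risk of NTK regression. We know of no earlier proof that the choice of training loss alone can mask gradients.

Our limit theorem also goes beyond the error bounds we know for kernel methods. Sampling inequalities [11] and locality estimates [12] bound the interpolation error, but do not give its direction. The equivalent kernel [13] describes smoothing over many samples, but does not cover interpolation. Our proof borrows the compactness and Liouville scheme of stochastic homogenization [14] and a uniqueness idea of M. Riesz [15].

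Section 2 gives the setting, Section 3 the main results, and Section 4 the multiclass case. Section 5 concludes, and all proofs are in the Appendix.

## 2 Preliminaries

**Notation** Let $\mathbb S=\mathbb S^{d-1}$ with $d\ge3$ fixed, and put $D=d-1$ and $s=d/2$. Distances, gradients and the Laplacian on $\mathbb S$ are intrinsic. We write $H^s$ for the Sobolev space and $|u|_s=\|(-\Delta)^{s/2}u\|_2$ on $\mathbb R^D$. We write $V_n\rightsquigarrow V$ if $\mathbb E[\varphi(V_n)\mid\text{training data}]\to\mathbb E\varphi(V)$ in probability for all bounded continuous $\varphi$. Such a limit describes a single typical trained classifier.

**Classification problem settings** The input distribution $P_X$ has support $\Omega=\Omega_1\cup\Omega_2$, with labels $y=1$ on $\Omega_1$ and $y=-1$ on $\Omega_2$. It has a smooth density $p$ on the interior $\Omega^\circ$. The inputs $x_1,\dots,x_n$ are i.i.d., with empirical measure $P_n$. The assumptions in Appendix B are in force throughout.

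**Neural network setup** As in [1], the network is $m^{-1/2}\sum_r a_r\sigma(w_r^\top x)$, with ReLU activation $\sigma$, random signs $a_r$ and centered isotropic Gaussian initial weights. Its NTK is
$$h(x,z)=\frac{(\pi-\theta)\cos\theta}{2\pi},\qquad \theta=\operatorname{dist}(x,z),$$
with reproducing kernel Hilbert space $\mathcal N$. We study
$$\hat f_n=\arg\min_{f\in\mathcal N}\ \sum_{i=1}^n(f(x_i)-y_i)^2+\mu\|f\|_{\mathcal N}^2,\qquad \lambda=\mu/n,$$
with the minimum-norm interpolant used when $\mu=0$. The loss $\log(1+e^{-yf})$ defines $\hat f_n^{\rm ce}$ in the same way for $\mu>0$. Appendix A relates these predictors to finite networks. It also constructs an operator $A$, with principal symbol $c_d|\omega|^d$, that inverts the NTK.

**Attack setup** Let $e_f=\nabla f/|\nabla f|$, with a fixed measurable choice where this is undefined.

**Definition 1 (PGD).** Fix a number of steps $T$, and a jitter, step size and radius $0<\delta\le\alpha<\varepsilon<\pi/2$. Start from $X_0=X\sim P_X$, with label $Y$. From $X_t$, move a distance $\alpha$ in the direction $-Ye_f(X_t)$ and project onto the closed ball of radius $\varepsilon-\delta$ about $X$. Draw $X_{t+1}$ uniformly from the ball of radius $\delta$ about the result.

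The measured and true robust errors are
$$L_{\rm PGD}(f)=\mathbb P\Big(\min_{t\le T}Yf(X_t)\le0\Big),\qquad L_\varepsilon(f)=\mathbb P\Big(\min_{\operatorname{dist}(x,X)\le\varepsilon}Yf(x)\le0\Big).$$

## 3 Theoretical Results

### 3.1 Limiting law of the input gradient

Let $\bar f$ be the function of least norm in $\mathcal N$ that equals $y$ on all of $\Omega$, and put $g=A\bar f/p$ on $\Omega^\circ$. One can view $A\bar f$ as the force needed to hold $\bar f$ flat. Define
$$\ell=\max(n^{-1/D},\lambda^{1/d}),\quad N_n=n\ell^D,\quad \tau_n=\frac{\lambda}{\ell^d},\quad \nu_n=\sqrt{\frac{\ell^D}{n}},\quad \kappa_n=\frac{\nu_n}{\nu_n+\lambda}.$$
Here $\ell$ is the resolution of the fit, $N_n$ counts samples at that resolution, and $\nu_n$ is the size of the gradient noise. Either $N_n=1$ or $\tau_n=1$.

The local shape of the fit near $x$ is described by a random equation on the tangent space $\mathbb R^D$:
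$$c_d(-\Delta)^sU+\tau^{-1}U\,\Pi=\xi. \tag{1}$$

- If $N<\infty$, then $N\Pi$ is a Poisson process of intensity $Np(x)$, and $\xi=\sqrt N(\Pi-p(x)\,dz)$.
- If $N=\infty$, then $\Pi=p(x)\,dz$, and $\xi$ is Gaussian white noise of intensity $p(x)$.

For $\tau=0$, Equation (1) means that $U$ vanishes at the Poisson points and $c_d(-\Delta)^sU=\xi$ away from them. A solution is *admissible* if it obeys the growth bound in Appendix C.1.

**Theorem 1 (Limiting law).** *Suppose $(N_n,\tau_n,\kappa_n)\to(N,\tau,\kappa)\in[1,\infty]\times[0,1]^2$. For almost every $x\in\Omega^\circ$, we have $g(x)\ne0$, and (1) almost surely has a unique admissible solution $U_x$. The vector $Z_x=\nabla U_x(0)$ has a rotation invariant law and is almost surely nonzero. It is Gaussian if $N=\infty$.*

*For an independent test point $X$ with any density on $\Omega^\circ$,*
$$\Big(X,\ \frac{\nabla\hat f_n(X)}{\nu_n+\lambda}\Big)\rightsquigarrow\big(X,\ \kappa\,g(X)Z_X-(1-\kappa)\nabla g(X)\big).$$

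In particular, the gradient of the interpolant has exact order $1/n$. Every sequence $\mu=o(n)$ satisfies the hypothesis along subsequences, which gives the following threshold.

**Corollary 1 (Masking threshold).**

1. *If $\mu^{d+1}/n\to0$, then $(X,e_{\hat f_n}(X))\rightsquigarrow(X,e)$, where $e$ is a uniform unit tangent vector at $X$.*
2. *If $\mu^{d+1}/n\to b\in(0,\infty)$, then $\nabla\hat f_n(X)/\nu_n\rightsquigarrow g(X)Z_X-b^{1/(2d)}\nabla g(X)$, with each $Z_x$ Gaussian.*
3. *If $\mu^{d+1}/n\to\infty$, then $\nabla\hat f_n(X)/\lambda\to-\nabla g(X)$ in probability.*

The threshold is therefore sharp, except when $p$ is locally proportional to $A\bar f$ throughout $\Omega^\circ$.

**Remark 1 (Values versus gradients).** If $\mu n^{1/D}\to\infty$, the proof also gives $(\hat f_n(x)-y(x))/\lambda\to-g(x)$ in probability for each $x\in\Omega^\circ$. Thus, for constant $\mu$, the values of the classifier reveal a smooth deterministic landscape, while its gradient directions reveal nothing of it.

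### 3.2 PGD as a random walk

Let $\rho(x)=\operatorname{dist}(x,\mathbb S\setminus\Omega^\circ)$.

**Theorem 2 (Gradient masking).** *Let $\mu=o(n^{1/(d+1)})$ and fix the attack parameters. Stop the PGD path for $\hat f_n$ when it first leaves $\Omega^\circ$. This path converges, in the sense of $\rightsquigarrow$, to the stopped path obtained by replacing each gradient direction with a fresh uniform direction. Moreover,*
$$L_{\rm PGD}(\hat f_n)\le \mathbb E\min\Big\{1,\frac{5T\alpha^2}{\rho(X)^2}\Big\}+o_{\mathbb P}(1).$$

For the customary choice $\alpha=2.5\varepsilon/T$ [2], the expectation tends to zero as $T\to\infty$. The attack has enough steps to cross the whole ball, but travels only $O(\varepsilon/\sqrt T)$ while it remains in the class. This is consistent with the margin bound of [1], but it shows that PGD cannot be relied on to measure that margin.

**Remark 2 (Technical challenge).** A gradient direction is not controlled by upper bounds on the error. We must identify the leading term and prove that it is nonzero. Both tasks are complicated by the fact that $A$ is nonlocal.

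### 3.3 Comparison with cross-entropy

Let $f^\dagger$ be the function of least norm in $\mathcal N$ with $yf^\dagger\ge1$ on $\Omega$.

**Theorem 3 (Cross-entropy gradients).** *For $0<\mu=o(n)$, almost surely $\hat f_n^{\rm ce}/\log(1/\lambda)\to f^\dagger$ in $\mathcal N$. On $\{x\in\Omega^\circ:yf^\dagger>1\}$, we have $\nabla f^\dagger\ne0$ almost everywhere, and $e_{\hat f_n^{\rm ce}}\to e_{f^\dagger}$ in measure.*

The first assertion adapts the margin maximization argument of [16]. The second shows that cross-entropy has no masking threshold where the margin constraint is slack. The next example has slack almost everywhere. Let $\theta$ denote the distance to a fixed pole.

**Theorem 4 (Separation).** *Let $\Omega_1=\{\theta\le\gamma\}$ and $\Omega_2=\{2\gamma\le\theta\le3\gamma\}$, with $P_X$ uniform and $\gamma>0$ sufficiently small. Let $\varepsilon=3\gamma$, $T\ge30$, $\alpha=2.5\varepsilon/T$ and $\delta\le\alpha/10$. If $0<\mu=o(n^{1/(d+1)})$, then in probability*
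$$L_\varepsilon(\hat f_n)\to1,\qquad L_\varepsilon(\hat f_n^{\rm ce})\to1,\qquad L_{\rm PGD}(\hat f_n^{\rm ce})\to1,$$
*whereas $L_{\rm PGD}(\hat f_n)\le C_dT^{-1/2}+o_{\mathbb P}(1)$.*

## 4 Multiclass Classification

Suppose there are $K$ classes, encoded by the unit vertices $\mathbf v_1,\dots,\mathbf v_K$ of a centered regular simplex. Define $\hat{\mathbf f}_n$, $\bar{\mathbf f}$ and $\mathbf g$ coordinatewise.

**Proposition 1 (Rank-one Jacobian).** *Under the hypothesis of Theorem 1 with $\kappa=1$, the input Jacobian satisfies*
$$\big(X,\nabla\hat{\mathbf f}_n(X)/\nu_n\big)\rightsquigarrow\big(X,\mathbf g(X)Z_X^\top\big).$$
*If $J$ is a $C^1$ attack objective with $\nabla J(\mathbf v_k)^\top\mathbf v_k\ne0$, then the direction of $\nabla(J\circ\hat{\mathbf f}_n)$ is asymptotically uniform on class $k$.*

This covers the softmax objective used for the PGD figures in [1], and every targeted margin $(\mathbf v_j-\mathbf v_k)^\top\mathbf f$. All of them yield the same random direction up to sign. The angle objective of [1] is stationary at $\mathbf v_k$ and is not covered.

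## 5 Conclusions

With weak regularization, square loss fits separable classes so closely that the input gradient reflects only the positions of nearby samples. Robustness comparisons between losses should therefore include attacks that do not use this gradient.

Our results concern fixed dimension, full-dimensional classes and $n\to\infty$, and give no rate of convergence. They offer a mechanism consistent with the experiments in [1], but do not prove that it operates in those networks. Lower-dimensional supports and multistep PGD without jitter remain open.

## Appendix A: Gradient Descent and Neural Tangent Kernel

**Lemma A.1 (Finite networks).** *Fix the sample, $\mu>0$, a learning rate $0<\zeta<1/(2n+2\mu)$, and $x\notin\{\pm x_i\}$. Run $k$ steps of gradient descent on the summed loss plus $\mu\sum_r|w_r|^2$. As $m\to\infty$ and then $k\to\infty$, the value and gradient of the network at $x$ converge in probability to those of $\hat f_n$ or $\hat f_n^{\rm ce}$, according to the loss.*

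Test points and PGD iterates have densities bounded by fixed integrable functions. By a diagonal argument, Theorems 1, 2 and 4 with $\mu>0$ therefore hold for finite networks, if $k_n$ and then $m_n$ grow fast enough.

**Lemma A.2 (Inverse of the NTK).** *The space $\mathcal N$ is the direct sum of the even functions in $H^s(\mathbb S)$ and the linear functions, with an equivalent norm. There is a nonnegative self-adjoint pseudodifferential operator $A$, with principal symbol $c_d|\omega|^d$ and $c_d>0$, such that:*

*(a) $Ah(\cdot,z)=\delta_z+\delta_{-z}$, and the null space of $A$ consists of the linear functions.*

*(b) If $f\in\mathcal N$ is a nonzero constant on an open ball $O$, then $Af$ is real analytic and not identically zero on $O$.*

By (a), for $f\in\mathcal N$ the distribution $Af$ is even, and
$$f=\tfrac12\,h*Af+\text{a linear function}. \tag{A.1}$$

## Appendix B: Assumptions

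**Assumption B.1.** The classes are disjoint compact sets, and $\Omega\cap(-\Omega)=\emptyset$.

**Assumption B.2.** $P_X(\Omega^\circ)=1$, and $p$ is positive and $C^\infty$ on $\Omega^\circ$.

**Assumption B.3.** The sequence $\mu=\mu_n\ge0$ is deterministic and $\lambda\to0$.

The antipodal condition is imposed because the odd part of this network is linear. It holds for data in an open hemisphere, for example after appending a constant coordinate and normalizing. It ensures that a smooth even function equals $y$ on $\Omega$, so $\bar f$ and $f^\dagger$ exist.

## Appendix C: Proofs of Main Results

### C.1 Proof of Theorem 1 and Corollary 1

Fix $x_0\in\Omega^\circ$. We use the equal-area azimuthal chart at $x_0$, which preserves volume and is isometric at the origin. Choose $r_0$ so that the closed ball $\bar B_{30r_0}$ lies in the chart and in $\Omega^\circ$. Constants may depend on $d$, the data distribution, $x_0$ and $r_0$.

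Fix a smooth radial function $0\le\chi\le1$, equal to $1$ on $B_1$ and supported in $B_{3/2}$, and put $\chi_a=\chi(\cdot/a)$. The letter $R$ ranges over $1,2,4,\dots$. On $B_{8r_0/\ell}$ define
$$A_\ell u(z)=\ell^d\,A[u(\cdot/\ell)](\ell z).$$
We also allow $\ell=0$, with $A_0=c_d(-\Delta)^s$ and $r_0/0=\infty$. We need three lemmas, proved in Appendix D.

**Lemma C.1.** *If $R\ell\le r_0$ and $u\in H^s$ is supported in $B_{3R}$, then for every $\eta>0$,*
$$\langle A_\ell u,u\rangle\ge c|u|_s^2,\qquad |\langle[A_\ell,\chi_R]u,\chi_Ru\rangle|\le\eta|u|_s^2+C_\eta R^{-d}\|u\|_2^2.$$
*Off the diagonal, the kernel of $A_\ell$ is bounded by $C|z-z'|^{-D-d}$. For $\psi\in C_c^\infty$, we have $A_\ell\psi\to A_0\psi$ pointwise and boundedly as $\ell\to0$.*

Let $\Pi\ge0$ be a Radon measure, $\tau\in[0,1]$ and $F\in H^{-s}_{\rm loc}$. Consider the equation and energy
$$A_\ell u+\tau^{-1}u\Pi=F,\qquad E_R(u)^2=|\chi_Ru|_s^2+\tau^{-1}\!\int\chi_R^2u^2\,d\Pi. \tag{C.1}$$
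Call $u\in H^s_{\rm loc}$ *admissible* if $E_R(u)=O(R^{d+1/2})$. This property is preserved when a Euclidean motion is applied to $(u,\Pi)$.

When $\tau=0$, the support of $\Pi$ is locally finite. We then require $u=0$ on it, impose the equation off it, and omit all terms containing $\tau^{-1}$ or $\lambda^{-1}$. The equation can still be tested against compactly supported $H^s$ functions that vanish at the atoms. Indeed, since $s<D/2+1$, an element of $H^{-s}$ supported at a point is a multiple of the Dirac mass.

Call $\Pi$ *dense at scale $R$* if, in the grid of side $R^{1/(2d)}$, every cube meeting $B_{2R}$ has mass at least $1$.

**Lemma C.2.** *If $\Pi$ is dense at scale $R$, then*
$$\|\chi_Ru\|_2\le CR^{1/4}E_R(u). \tag{C.2}$$

**Lemma C.3.** *There is $R_*$ with the following property. Let $u$ be admissible, be supported in $B_{8r_0/\ell}$, and solve (C.1) on $B_{2r_0/\ell}$. Suppose (C.2) holds for all $R\ge R_0$, where $R_0\ge R_*$. Put $M=\sup_{R\ge R_0}R^{-d-1/2}E_R(u)$. Then*
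$$\int_{|z|\ge R}|u|\,|z|^{-D-d}\,dz\le CMR^{3/4-D/2}\qquad(R\ge R_0), \tag{C.3}$$
$$M\le C\sup_{R_0\le R\le r_0/\ell}R^{-d}\|\chi_RF\|_{H^{-s}}+\sup_{R>r_0/\ell}R^{-d-1/2}E_R(u). \tag{C.4}$$

For $\ell=0$ the last term is absent. Taking $F=0$ shows that admissible solutions are unique whenever $\Pi$ is dense at all large scales.

**Step 1: Global convergence.** Put $v=\hat f_n-\bar f$. Comparison with $\bar f$ gives
$$\lambda^{-1}P_nv^2+\|\hat f_n\|_{\mathcal N}^2\le\|\bar f\|_{\mathcal N}^2. \tag{C.5}$$
The space $\mathcal N$ embeds compactly in $C(\mathbb S)$, and almost surely $P_n\to P_X$ weakly. Thus every weak limit point of $\hat f_n$ equals $y$ on $\Omega$ and has norm at most $\|\bar f\|_{\mathcal N}$. Hence $v\to0$ uniformly, almost surely. By Lemma A.2(b), $g$ is smooth and almost everywhere nonzero on $\Omega^\circ$.

**Step 2: The local equation.** Write $\hat f_n=\sum_i\beta_ih(\cdot,x_i)$, where $\mu\beta_i=-v(x_i)$. Lemma A.2(a) and Assumption B.1 give
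$$Av+\lambda^{-1}vP_n=-gp\quad\text{on }\Omega^\circ.$$
We absorb the influence of distant points into a smooth coefficient by setting
$$g_n=\chi_{2r_0}\big(g+p^{-1}A[(1-\chi_{4r_0})v]\big),\qquad w=\chi_{4r_0}v+\lambda g_n.$$
The kernel of $A$ is smooth off the diagonal. So $g_n$ is bounded in every $C^k$ and converges there to $\chi_{2r_0}g$. On $B_{2r_0}$,
$$Aw+\lambda^{-1}wP_n=g_n(P_n-P_X)+\lambda Ag_n.$$
Now define, using the samples in $B_{30r_0}$,
$$u_n(z)=\frac{w(\ell z)}{\ell(\nu_n+\lambda)},\qquad \Pi_n=\frac1{N_n}\sum_i\delta_{x_i/\ell},\qquad \xi_n=\sqrt{N_n}\,\big(\Pi_n-p(\ell z)\,dz\big).$$
Since $\nu_n=\ell^{d-1}N_n^{-1/2}$, the function $u_n$ solves (C.1) on $B_{2r_0/\ell}$ with data $\Pi_n$, $\tau_n$ and
$$F_n=\kappa_ng_n(\ell z)\,\xi_n+(1-\kappa_n)\ell^{d-1}(Ag_n)(\ell z).$$
On the same ball,
$$\hat f_n(\ell z)=y(x_0)+\ell(\nu_n+\lambda)u_n(z)-\lambda g_n(\ell z). \tag{C.6}$$

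**Step 3: Tightness.** By Chernoff's bound, for large $R\le12r_0/\ell$, the measure $\Pi_n$ fails to be dense at scale $R$ with probability at most $CR^D\exp(-cR^{D/(2d)})$. These bounds are summable. Also $\chi_Ru_n=u_n$ once $R\ge6r_0/\ell$. Hence (C.2) holds for all $R\ge R_0$, with a random $R_0=O_{\mathbb P}(1)$.

Independence gives $\mathbb E|\langle\xi_n,\psi\rangle|^2\le C\|\psi\|_2^2$. Apply this to $\psi=\chi_Re^{i\omega\cdot z}$ and integrate in $\omega$. Since $s-1/4>D/2$,
$$\mathbb E\|\chi_R\xi_n\|^2_{H^{-s+1/4}}\le CR^D\qquad(R\le r_0/\ell).$$
Thus $\xi_n$ is tight in $H^{-s}_{\rm loc}$. Multiplication by $g_n(\ell\,\cdot)$ is uniformly bounded on $H^{-s}$. Summing over $R$ therefore shows that the first supremum in (C.4) is $O_{\mathbb P}(1)$.

For $R>r_0/\ell$, scaling, (C.5) and the inequality $\nu_n+\lambda\ge\ell^d$ give
$$E_R(u_n)^2\le\frac{C\big(\|w\|_{H^s}^2+\lambda^{-1}P_nw^2\big)}{\ell(\nu_n+\lambda)^2}\le C\ell^{-2d-1}\le CR^{2d+1}.$$
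Lemma C.3 now gives $M=O_{\mathbb P}(1)$. Hence $u_n$ is tight in $H^{s-1/4}_{\rm loc}$, which embeds in both $C(\mathbb R^D)$ and $H^1_{\rm loc}$.

**Step 4: Identification of the limit.** We have $(\Pi_n,\xi_n,F_n)\to(\Pi,\xi,\kappa g(x_0)\xi)$ in law, with the vague topology for $\Pi_n$. For $N<\infty$ this is the Poisson limit theorem. For $N=\infty$ it follows from the law of large numbers and Lindeberg's theorem.

Along a subsequence, use Skorokhod's representation to make these objects and $(u_n,R_0,M)$ converge almost surely. Call the limit of $u_n$ by $u$. Lemma C.1 and (C.3) give $\int u_nA_\ell\psi\to\int uA_0\psi$ for every test function $\psi$.

If $\tau>0$, the other terms in (C.1) converge directly. If $\tau=0$, then $\int\chi_R^2u_n^2\,d\Pi_n\le\tau_nE_R(u_n)^2\to0$, so $u$ vanishes at the atoms of $\Pi$. In that case, a test function supported away from those atoms eventually avoids the atoms of $\Pi_n$ too. In both cases $u$ solves (1) with right side $\kappa g(x_0)\xi$, and it is admissible by lower semicontinuity.

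Assume $g(x_0)\ne0$. If $N<\infty$, then $\kappa=1$, and $U=u/g(x_0)$ is an admissible solution of (1). If $N=\infty$, then $\tau=1$, and we take the stationary Gaussian field $U=(A_0+p(x_0))^{-1}\xi$. Its spectral density is proportional to $(c_d|\omega|^d+p(x_0))^{-2}$. This gives $\mathbb E\|\chi_RU\|_{H^s}^2\le CR^D$, so it too is admissible.

The measure $\Pi$ is almost surely dense at all large scales, so $U$ is unique. It is a measurable function of $(\Pi,\xi)$, since the solution relation is Borel and single-valued. We conclude that
$$u_n\to\kappa g(x_0)U\quad\text{in law in }H^1_{\rm loc}. \tag{C.7}$$
Uniqueness also makes the solution map commute with Euclidean motions. Thus $U$ inherits stationarity, isotropy and ergodicity from $(\Pi,\xi)$.

**Step 5: Nondegeneracy.** For $N=\infty$, the spectral density shows that $\nabla U(0)$ is a nondegenerate Gaussian vector. For $N<\infty$, we have $A_0U=-\sqrt Np(x_0)$ away from the atoms, so $U$ is not constant.

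We claim that $U$ is real analytic away from the atoms. For even $d$, this is elliptic regularity. For odd $d$, take a ball $O$ free of atoms, and take $R$ large. The kernel formula shows that $A_0[(1-\chi_R)U]$ is analytic on $O$. Since $D/2$ is an integer and $s=D/2+1/2$, elliptic regularity makes $(-\Delta)^{1/2}(\chi_RU)$ analytic on $O$. This is the Neumann datum of the harmonic extension of $\chi_RU$. The Cauchy–Kovalevskaya theorem and reflection then show that $U$ is analytic on $O$.

The complement of the atoms is connected because $D\ge2$. Hence $\nabla U\ne0$ almost everywhere, and stationarity gives $\nabla U(0)\ne0$ almost surely.

**Step 6: Averaging over the test point.** Let $\varphi$ be bounded and continuous on the tangent bundle, and supported over a compact subset of $\Omega^\circ$. Put
$$\phi_n(x)=\varphi\Big(x,\frac{\nabla\hat f_n(x)}{\nu_n+\lambda}\Big),\qquad \phi(x)=\mathbb E\,\varphi\big(x,\kappa g(x)Z_x-(1-\kappa)\nabla g(x)\big).$$
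Let $I_{n,R}(x_0)$ be the mean of $\phi_n$ over the geodesic ball of radius $R\ell$ about $x_0$. By (C.6) and (C.7), for almost every $x_0\in\Omega^\circ$ it converges in law to
$$I_R(x_0)=\frac1{|B_R|}\int_{B_R}\varphi\big(x_0,\kappa g(x_0)\nabla U(z)-(1-\kappa)\nabla g(x_0)\big)\,dz.$$
Since $\int\phi_n=\int I_{n,R}$, bounded convergence gives
$$\limsup_n\mathbb E\Big|\int(\phi_n-\phi)\Big|\le\int_{\Omega^\circ}\mathbb E|I_R(x_0)-\phi(x_0)|\,dx_0.$$
The right side tends to zero as $R\to\infty$, by the mean ergodic theorem. Approximating the density of $X$ in $L^1$ by functions in $C_c(\Omega^\circ)$ proves Theorem 1.

For Corollary 1, observe that $\lambda/\nu_n=(\mu^{d+1}/n)^{1/(2d)}$ if $\tau_n=1$, and $\lambda/\nu_n\le n^{-1/D}$ otherwise. Apply Theorem 1 along subsequences, noting that a nonzero isotropic vector has a uniform direction. Remark 1 follows from (C.6) at $z=0$ and Step 3, because $\ell(\nu_n+\lambda)/\lambda=N_n^{-1/2}+\ell\to0$ in its range. ∎

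### C.2 Proof of Theorem 2

Let $\Gamma_n$ be the image of surface measure on $\Omega^\circ$ under $x\mapsto(x,e_{\hat f_n}(x))$. By Corollary 1, it converges weakly in probability to the measure $\Gamma$ with uniform directions. Passing to subsequences, we may assume almost sure convergence.

Let $Q(x'\mid x_0,x,e)$ be the density of the next PGD iterate, and let $\Psi$ be a bounded continuous function of the stopped path. Paths stopped at time $j$ contribute to its expectation the amount
$$\int\Psi\;p(x_0)\prod_{t<j}Q(x_{t+1}\mid x_0,x_t,e_t)\ \prod_{t<j}\Gamma_n(dx_t,de_t)\ dx_j.$$
Here $x_j$ ranges over $\mathbb S\setminus\Omega^\circ$ if $j<T$, and over $\mathbb S$ if $j=T$. The function $Q$ is bounded, and its discontinuities are null for the limiting product measure. The density $p$ can be truncated with an error uniform in $n$. We may therefore replace $\Gamma_n$ by $\Gamma$ in the limit, which proves the first claim.

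For the limiting walk, let $V_t=1-X_t^\top X_0$. An isotropic move of length at most $\alpha$ raises its conditional mean by at most $1-\cos\alpha\le\alpha^2/2$. Projection does not raise it. Each iteration has two such moves, so $V_t+(T-t)\alpha^2$ is a nonnegative supermartingale. Since $1-\cos\theta\ge2\theta^2/\pi^2$, the maximal inequality gives
$$\mathbb P\Big(\max_t\operatorname{dist}(X_t,X_0)\ge\rho(X_0)\ \Big|\ X_0\Big)\le\frac{5T\alpha^2}{\rho(X_0)^2}.$$
The complementary event is open, and on it the path stays in the class of $X_0$. By Step 1, $\hat f_n$ is eventually correct on all of $\Omega$. The portmanteau theorem finishes the proof. ∎

### C.3 Proof of Theorem 3

Let $b=\log(1/\lambda)$ and $\tilde f_n=\hat f_n^{\rm ce}/b$. Comparison with $bf^\dagger$ gives
$$P_n\log(1+e^{-by\tilde f_n})+\lambda b^2\|\tilde f_n\|_{\mathcal N}^2\le\lambda+\lambda b^2\|f^\dagger\|_{\mathcal N}^2.$$
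Thus $\limsup\|\tilde f_n\|_{\mathcal N}\le\|f^\dagger\|_{\mathcal N}$. Suppose a weak, and hence uniform, limit point violated $yf\ge1$ somewhere on $\Omega$. Along that subsequence the first term would be at least $c\lambda^{1-\eta}$ for some $\eta>0$, a contradiction. So $\tilde f_n\to f^\dagger$ weakly, and the norm bound makes the convergence strong. In particular, the gradients converge in $L^2$.

Let $O\subset\Omega^\circ$ be a ball on which $yf^\dagger>1$. Variations by even test functions supported in $O\cup(-O)$ show that $Af^\dagger=0$ there. By (A.1), $f^\dagger$ is analytic on $O$. By Lemma A.2(b), it is not constant there. Hence its gradient is nonzero almost everywhere on $O$, and the directions converge in measure. ∎

### C.4 Proof of Theorem 4

Every point of $\Omega$ is within $2\gamma$ of the other class. Both classifiers are eventually correct on $\Omega$, so both true robust errors eventually equal $1$. Since $\mathbb P(\rho(X)<t)\le C_dt/\gamma$, Theorem 2 gives the bound for square loss.

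We next compute $f^\dagger$. For $j=1,2$, let $\Phi_j$ be the average of $h(\cdot,z)$ over $\{\theta(z)=j\gamma\}$. Their Gram matrix $G$ is positive definite, and its entries tend to $1/2$ as $\gamma\to0$. Put
$$f=b_1\Phi_1-b_2\Phi_2,\qquad b_1=\frac{G_{22}+G_{12}}{\det G},\qquad b_2=\frac{G_{11}+G_{12}}{\det G}.$$
Then $f=1$ at $\theta=\gamma$ and $f=-1$ at $\theta=2\gamma$. Also $b_1,b_2>0$ and $b_2/b_1\to1$.

In normal coordinates scaled by $\gamma$, the kernel $(2\pi/\gamma)(1/2-h)$ tends to $|z-z'|$. The convergence is smooth off the diagonal, and the gradients are uniformly bounded. Writing $t=\theta/\gamma$, we obtain
$$\frac{2\pi}{\gamma}\Big(\frac12-\Phi_j\Big)\to j\,\psi(t/j),\qquad \psi(t)=\mathbb E|te_1-W|,$$
where $W$ is uniform on $\mathbb S^{D-1}$. This holds in $C^1[0,10]$, and in $C^2$ near $0$. Consequently,
$$\frac{2\pi}{\gamma b_1}\,\frac{\partial_tf}{t}\to-\frac{\psi'(t)-\psi'(t/2)}{t}\quad\text{uniformly on }(0,10].$$
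Since $D\ge2$, the function $\psi$ is strictly convex with $\psi''(0)>0$, so the limit is bounded above by a negative constant. For small $\gamma$, therefore, $\partial_\theta f<0$ on $(0,10\gamma]$, and $yf\ge1$ on $\Omega$. Any other feasible $f_1$ satisfies $\langle f,f_1\rangle_{\mathcal N}\ge b_1+b_2=\|f\|_{\mathcal N}^2$. Hence $f=f^\dagger$.

PGD on $f^\dagger$ steps along meridians toward the decision boundary, which is less than $2\gamma$ away. Each iteration gains at least $0.9\alpha$ and moves at most $1.1\alpha$, where $\alpha\le\gamma/4$. The boundary is thus strictly crossed within $2\gamma/(0.9\alpha)+1\le T$ iterations. Until then the displacement is below $2.8\gamma<\varepsilon-\delta$, so the projection is inactive.

By the convergence in $\mathcal N$ from Theorem 3, $e_{\hat f_n^{\rm ce}}\to e_{f^\dagger}$ in measure on $\{\theta<10\gamma\}$. The integral formula of Appendix C.2, applied on this cap, shows that the PGD paths converge in law. Strict crossing is an open event and $\tilde f_n\to f^\dagger$ uniformly. Hence $L_{\rm PGD}(\hat f_n^{\rm ce})\to1$. ∎

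### C.5 Proof of Proposition 1

The estimates in Appendix C.1 hold for any real labels that are constant on each class. All coordinates are driven by the same $(\Pi_n,\xi_n)$. If $\mathbf b^\top\mathbf v_k\ne0$, then Lemma A.2(b), applied to $\mathbf b^\top\bar{\mathbf f}$, shows that $\mathbf b^\top\mathbf g\ne0$ almost everywhere in the interior of class $k$. Step 4 therefore gives the joint limit $\mathbf g(x_0)U$, and Step 6 gives the first claim.

Now take $\mathbf b=\nabla J(\mathbf v_k)$. Since $\hat{\mathbf f}_n\to\mathbf v_k$ uniformly on class $k$, the rescaled gradient of $J\circ\hat{\mathbf f}_n$ tends to the nonzero isotropic vector $(\mathbf b^\top\mathbf g(X))Z_X$. ∎

## Appendix D: Proof of Lemmas in the Appendix

### D.1 Proof of Lemma A.1

Let $l$ be the loss, $f_k$ the network after $k$ steps, $w_r$ the initial weights, and $\varrho=1-2\zeta\mu$. Define $\beta_i(0)=0$ and $\beta_i(k+1)=\varrho\beta_i(k)-\zeta l'(f_k(x_i),y_i)$.

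For fixed $k$, induction shows that the weights are $\varrho^k(w_r+a_rm^{-1/2}b_r)$ with $\max_r|b_r|=O_{\mathbb P}(1)$. Except for neurons within $O_{\mathbb P}(m^{-1/2})$ of some hyperplane $x_i^\perp$, we have $b_r=b(w_r)$, where
$$b(w)=\varrho^{-k}\sum_i\beta_i(k)\,\mathbb I\{w^\top x_i\ge0\}\,x_i.$$
The law of large numbers gives, pointwise,
$$f_k=\varrho^kf_0+\sum_i\beta_i(k)h(\cdot,x_i)+o_{\mathbb P}(1). \tag{D.1}$$
With $I_r=\mathbb I\{w_r^\top x>-a_rb_r^\top x/\sqrt m\}$, the Euclidean gradient satisfies
$$\varrho^{-k}\nabla f_k(x)-\nabla f_0(x)=\frac1m\sum_rb_rI_r+\frac1{\sqrt m}\sum_ra_rw_r\big(I_r-\mathbb I\{w_r^\top x>0\}\big).$$
The first term is $\mathbb E_w[b(w)\mathbb I\{w^\top x>0\}]+o_{\mathbb P}(1)$. In the second, only $O_{\mathbb P}(1)$ exceptional neurons contribute, because $x\ne\pm x_i$, so we may replace $b_r$ by $b(w_r)$.

Split that sum according to the cells cut out by the $x_i^\perp$, and split each coordinate of $w_r$ into positive and negative parts. Each piece is monotone in the scalar $b^\top x$, and has variance $O(m^{-1/2})$ when that scalar is fixed. It therefore converges to the limit of its mean, locally uniformly in the scalar. So the second term is $\mathbb E_w[(b(w)^\top x)\,w\,\delta_0(w^\top x)]+o_{\mathbb P}(1)$.

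The two limits add up to the gradient of $\mathbb E_w[(b(w)^\top x)\mathbb I\{w^\top x>0\}]$. Thus (D.1) also holds for gradients.

Finally, by (D.1), the recursion for $\beta(k)$ becomes gradient descent in $\mathcal N$ on the strongly convex kernel objective, with a perturbation $O_{\mathbb P}(\varrho^k)$. This iteration is a contraction for the given $\zeta$. Both $f_0(x)$ and $\nabla f_0(x)$ are $O_{\mathbb P}(1)$, so letting $k\to\infty$ proves the lemma. ∎

### D.2 Proof of Lemma A.2

For $w$ uniform on $\mathbb S$, splitting the Euclidean gradient in $w$ into radial and tangential parts gives
$$h(x,z)=\mathbb E\big[\sigma(w^\top x)\sigma(w^\top z)+\nabla_w\sigma(w^\top x)\cdot\nabla_w\sigma(w^\top z)\big].$$
The Funk–Hecke coefficient of $\sigma$ is nonzero in degree $1$ and zero in higher odd degrees. In even degree $j$, its square is proportional to $1/B_j$ [17], where
$$B_j=\left(\frac{\Gamma((j+d+1)/2)}{\Gamma((j-1)/2)}\right)^2.$$
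So the even eigenvalues of $h$ are proportional to $(1+j(j+d-2))/B_j\asymp(1+j)^{-d}$. This identifies $\mathcal N$.

Let $B$ have multiplier $B_j$ in every degree, noting that $B_1=0$. Then $A=c(1-\Delta)^{-1}B$ satisfies (a) for a suitable $c>0$. By Stirling's expansion, $A$ is a classical symbol of order $d$ applied to $(-\Delta+(d-2)^2/4)^{1/2}$. Such a function of a positive first-order elliptic operator is a pseudodifferential operator with the corresponding principal symbol [18].

*Part (b) for even $d$.* Here $B_j$ is an even polynomial in $j+(d-2)/2$, so $B$ is a polynomial in $\Delta$. If $f=a\ne0$ on $O$, then $(1-\Delta)Af=cB_0a\ne0$ there. Elliptic regularity gives the claim.

*Analyticity for odd $d$.* Here $B_j$ is a polynomial in $j$ times $(\Gamma(t)/\Gamma(t+1/2))^2$, with $t=(j+d+1)/2$. By the beta integral, $B_j=\mathrm{Pol}(j)\int_0^1r^j\,\mathfrak m(dr)$ for a polynomial $\mathrm{Pol}$ and a finite measure $\mathfrak m$. Off the diagonal, the Poisson kernel formula shows that the kernel of $B$ is proportional to
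$$\int_0^1\mathrm{Pol}(r\partial_r)\frac{1-r^2}{(1-2ru+r^2)^{d/2}}\,\mathfrak m(dr),\qquad u=x^\top z.$$
This is holomorphic for $\operatorname{Re}u<1$. Hence $Bf=B_0a+B(f-a)$ is analytic on $O$, and so is $Af$.

*Nonvanishing for odd $d$.* Suppose $Af=0$ on $O$. Then $\Lambda=\Delta(1-\Delta)Af$ is even and vanishes on $O\cup(-O)$. For $x\in O$ and real $b$, put $S_b(x)=\langle\Lambda,\sin^b\theta\rangle$, where $\theta=\operatorname{dist}(x,\cdot)$. Direct differentiation gives
$$2\pi(\Delta+D)h=(1-\Delta)\sin\theta,$$
$$\Delta\sin^b\theta=b(b+D-2)\sin^{b-2}\theta-b(b+D-1)\sin^b\theta.$$
The first identity holds in distributions, since $D\ge2$. With (A.1), it yields $S_1=4\pi\Delta(\Delta+D)f=0$ on $O$. Since $D$ is even, $b(b+D-2)\ne0$ for odd $b$. The second identity then gives $S_{1-2j}=0$ on $O$ for all $j\ge0$.

Near the support of $\Lambda$, the function $\cos^{2j}\theta/\sin\theta$ is a smooth function of the bounded variable $\sin^{-2}\theta$. Polynomial approximation in every $C^k$ therefore gives $\langle\Lambda,(x^\top z)^{2j}\rangle=0$ for all $x\in O$ and all $j$. These expressions are homogeneous polynomials in $x$, so all even moments of $\Lambda$ vanish, and $\Lambda=0$.

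Thus $Af$ is constant, and hence zero. So $f$ is linear, and cannot be a nonzero constant on $O$. ∎

### D.3 Proof of Lemma C.1

The form $\langle Au,u\rangle$ controls the squared $H^s$ norm of $u$ minus its linear component. If $u$ vanishes on a fixed open set, that component is controlled too. Scaling gives the first inequality.

For the second, scale to $R=1$ and $\ell\le r_0$. If $a(x,\omega)$ is the local symbol of $A$, then $A_\ell$ has symbol $\ell^da(\ell z,\omega/\ell)$. Split this symbol smoothly into parts supported in $|\omega|\ge1$ and $|\omega|\le2$. The first part is bounded in $S^d_{1,0}$ uniformly in $\ell$, so its commutator with $\chi$ is uniformly of order $d-1$ [19]. The second part has a uniformly bounded integral kernel. The same splitting applies to $A_0$. Hence
$$|\langle[A_\ell,\chi]u,\chi u\rangle|\le C\|u\|_{H^{s-1}}\|u\|_{H^s}\le\eta|u|_s^2+C_\eta\|u\|_2^2.$$

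An operator of order $d$ in dimension $D$ has kernel $O(|x-x'|^{-D-d})$ [19], and our rescaling preserves this bound. Finally, the symbols converge to $c_d|\omega|^d$ and are dominated by $C(1+|\omega|)^d$, which gives the last assertion. ∎

### D.4 Proof of Lemma C.2

Let $\psi\in H^s(\mathbb R^D)$. The Sobolev and Poincaré inequalities on the cubes $Q$ of the unit grid, followed by Plancherel's identity, give
$$\sum_Q(\operatorname{osc}_Q\psi)^2\le C\|\nabla\psi\|_{H^{s-1}}^2\le\tfrac14\|\psi\|_2^2+C|\psi|_s^2.$$
Also $\|\psi\|_2^2\le2\sum_Q\inf_Q\psi^2+2\sum_Q(\operatorname{osc}_Q\psi)^2$. Absorbing the $L^2$ term and rescaling to cubes of side $L$ yields a sampling inequality of the type in [11]:
$$\|\psi\|_2^2\le CL^D\sum_Q\inf_Q\psi^2+CL^d|\psi|_s^2.$$
Take $\psi=\chi_Ru$ and $L=R^{1/(2d)}$. Density at scale $R$ bounds the sum by $\int\psi^2\,d\Pi\le E_R(u)^2$. ∎

### D.5 Proof of Lemma C.3

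By (C.2), $\|\chi_Ru\|_2\le CMR^{d+3/4}$. Cauchy–Schwarz on dyadic annuli gives (C.3), and the sum converges because $D\ge2$.

Let $R_0\le R\le r_0/\ell$, and put $u_1=\chi_{2R}u$ and $u_2=u-u_1$. Testing (C.1) against $\chi_R^2u$ and using Lemma C.1 gives
$$cE_R(u)^2\le|\langle[A_\ell,\chi_R]u_1,\chi_Ru_1\rangle|+|\langle A_\ell u_2,\chi_R^2u\rangle|+|\langle\chi_RF,\chi_Ru\rangle|.$$
Let $\Xi$ be the first supremum in (C.4). We bound the three terms in turn.

- By Lemma C.1 and (C.2), the first is at most $(\eta+C_\eta R^{1/2-d})E_{2R}(u)^2$.
- By the kernel bound and (C.3), the second is at most $C\|\chi_Ru\|_1MR^{3/4-D/2}\le CM^2R^{d+3/2}$.
- By (C.2), the third is at most $C\Xi R^{d+1/4}E_R(u)$.

Dividing by $R^{2d+1}$, we obtain
$$R^{-2d-1}E_R(u)^2\le C(\eta+C_\eta R^{1/2-d})M^2+C\Xi M.$$
Choose $\eta$ and then $R_*$ so that the coefficient of $M^2$ is at most $1/2$. Then either $M$ is bounded by the last supremum in (C.4), or $M^2\le M^2/2+C\Xi M$. Since $M$ is finite, (C.4) follows. ∎
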